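# Sharp Limits of Stochastic Collocation in the Noise Variable for Bayesian Optimal Experimental Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel Double Loop Stochastic Collocation estimates the expected information gain by applying Gauss–Hermite rules to the additive Gaussian noise. We determine how far this step can be improved when the other integrals are exact. Errors are measured in the worst case over all noise levels, priors and forward models with $q$ square-integrable outputs. For large $n$, the full tensor rule with $n$ points per direction has error $q\exp(-\frac32(\pi^2n)^{1/3}+O(\log n))$, uniformly in $q$. Let $t=\log(1/\mathrm{TOL})$, where TOL is the error tolerance, and assume $t\ge C_0q\log(2q)$ for a large absolute constant $C_0$. Sparse grids built from Gauss–Hermite rules of odd sizes then need at least $(ct^3/q^2)^q$ nodes, whereas a lattice rule with positive weights needs only $(Ct^2/q)^q$. The latter count is optimal up to the value of $C$. This holds even among adaptive, randomized and nonlinear methods that evaluate the integrand in a bounded region with any fixed finite precision.

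## 1 Introduction

Before an experiment is run, competing set-ups can be ranked by how much their data are expected to reveal about the unknown parameters. The Expected Information Gain (EIG) of Lindley [2] provides such a ranking for nonlinear models. It is a nested expectation, and a design search evaluates it for many set-ups whose signal-to-noise ratios can differ widely. Error bounds that hold for all set-ups at once are therefore desirable.

Beck, Dia, Espath and Tempone [1] proposed Multilevel Double Loop Stochastic Collocation (MLDLSC), which integrates over Gaussian noise on Gauss–Hermite sparse grids. They attribute its advantage over Monte Carlo to regularity in the noise and in the parameters, but prove no rate for it. Other work analyzes multilevel and quasi-Monte Carlo estimators of the complete nested integral [3–7]. Gauss–Hermite rules remain in use for the data integral [8] and for the entropy of Gaussian mixtures [9].

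For a fixed bounded scalar model, the noise integrand is analytic in a strip. Gauss–Hermite quadrature then converges like $\exp(-c\sqrt n)$ [10, 11], and a truncated trapezoidal rule like $\exp(-cn^{2/3})$ [12, 13]. These rates are not uniform, because the strip can shrink as the noise decreases. The closest earlier lower bounds are those of Goda, Kazashi and Tanaka [14] in weighted Hardy spaces and of Kazashi, Suzuki and Goda [15] for sparse grids in Gaussian Sobolev spaces. Their hard integrands are members of a normed ball and need not arise from any experiment.

In this work, the worst case is taken over the experiments themselves. We isolate the noise quadrature by treating the parameter integrals and the forward model as exact, and assume only that the $q$ model outputs have finite second moments. Write $t=\log(1/\mathrm{TOL})$.

- For large $n$, the full tensor Gauss–Hermite rule has worst-case error $q\exp(-\frac32(\pi^2n)^{1/3})$, up to a factor between $cn^{-1/2}$ and $Cn^{1/2}$ (Theorem 1).
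- For $t\ge C_0q\log(2q)$, a Gauss–Hermite sparse grid with odd rule sizes that meets the tolerance must contain a full grid with at least $ct^3/q^2$ points in every direction (Theorem 2).
- In the same range, a lattice rule meets the tolerance with $(Ct^2/q)^q$ nodes (Theorem 3). Every method based on finite-precision values in a bounded region needs $(ct^2/q)^q$ nodes (Theorem 4).

We know of no earlier sharp bounds of this kind.

The proofs borrow several techniques. Prior-free bounds on posterior residuals appear in Guo, Wu, Shamai and Verdú [16]. We use almost analytic extensions as in Helffer and Sjöstrand [17], and Lindeberg's coordinatewise replacement as in [18]. The use of a lattice dual to a dense packing goes back to Petersen and Middleton [19]. Squared polynomials as fooling functions (see [20]) and Gaussian priors for randomized lower bounds [21] are standard. The main new steps are a quadrature inequality that tensorizes with a loss linear in $q$ (Lemma 7), and experiments whose integrands differ, in the limit, by a prescribed cosine (Lemma 5).

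Section 2 states the problem. Section 3 determines the regularity of the integrand in the noise. Section 4 analyzes Gauss–Hermite collocation, and Section 5 treats optimal collocation and discusses the work.

## 2 Problem setting

Throughout, $c,C,C_0$ are positive absolute constants, and $c,C$ may change from line to line. The standard normal density in any dimension is $\varphi$. For a function $f$ on $\mathbb R^q$, we write $\mathbb Ef=\int f\varphi$.

### 2.1 Expected information gain as an integral over the noise

The data are $y_i=g(\theta)+\epsilon_i\in\mathbb R^q$, $i=1,\dots,N_e$. The errors $\epsilon_i\sim\mathcal N(0,\Sigma)$ are independent of each other and of $\theta$, and $\Sigma=LL^T$ is positive definite.

**Assumption 1.** The forward model $g$ is measurable and $\mathbb E|g(\theta)|^2<\infty$.

Put
$$X=\sqrt{N_e}\,L^{-1}g(\theta),\qquad Z=N_e^{-1/2}L^{-1}\sum_i\epsilon_i,\qquad Y=X+Z .$$
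Then $Z$ is standard normal. Let $\mu$ be the law of $X$ and let $p=\mu*\varphi$. Expanding the squares in the likelihood shows that the log-ratio of likelihood to evidence is $\log(\varphi(Z)/p(Y))$. Hence the EIG is
$$I(\mu)=\mathbb EJ_\mu,\qquad J_\mu(z)=\int\log\frac{\varphi(z)}{p(x+z)}\,\mu(dx).$$
We call $J_\mu$ the *noise profile*. It is finite because $\log p$ grows at most quadratically.

Let $X'$ be a draw from the posterior of $X$ given $Y$, conditionally independent of $X$, and put $Z'=Y-X'$. Then
$$(Y,Z')\text{ has the same law as }(Y,Z).\tag{1}$$

**Lemma 1.** *The profile is concave, and $-|z|^2/2\le J_\mu(z)-I(\mu)\le q$.*

*Proof.* The function $\log(p(x+z)/\varphi(z))=\log\int e^{z\cdot(x'-x)-|x'-x|^2/2}\mu(dx')$ is convex in $z$. Concavity and Gibbs' inequality give
$$J_\mu(z)\ge\mathbb E\log\varphi(Z+z)-\mathbb E\log p(Y+z)\ge I(\mu)-|z|^2/2 .$$
Next, $p(X+z)/p(Y)=\mathbb E[\varphi(X+z-X')/\varphi(Z')\mid X,Y]$. Jensen's inequality and (1) give
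$$J_\mu(z)-I(\mu)\le\tfrac12\mathbb E|X-X'|^2=\mathbb E|X-\mathbb E[X|Y]|^2\le q.\qquad\square$$

### 2.2 Worst-case collocation error

A *rule* is a functional $Qf=\sum_{j=1}^Nw_jf(z_j)$ with real weights that sum to one. Its worst-case error is
$$e(Q)=\sup_\mu|QJ_\mu-I(\mu)|,$$
where $\mu$ ranges over all laws with finite second moment. For $N_e=1$, the MLDLSC estimator with exact parameter integrals and an exact model is $QJ_\mu$, with $Q$ a Gauss–Hermite sparse grid.

**Remark 1 (Smooth models).** All our lower bounds use compactly supported $\mu$. Such a law is the image of the uniform law on $[0,1]$ under a bounded Borel map. Approximating this map almost everywhere by uniformly bounded polynomials makes $J_\mu$ converge locally uniformly and $I(\mu)$ converge. The lower bounds therefore also hold over polynomial forward models with a uniform prior.

## 3 Regularity with respect to the noise

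### 3.1 Extension to complex noise values

Let $\rho$ be a nonzero finite positive measure on $\mathbb R$. Put $p_\rho=\rho*\varphi$ and $f=\log(p_\rho/p_\rho(0))$. Posterior averages of the residual $r=u-x$ are written
$$\langle\psi(r)\rangle_u=\frac1{p_\rho(u)}\int\psi(u-x)\varphi(u-x)\rho(dx),$$
and $\mathbb E\langle\cdot\rangle$ is their mean over $u\sim\mathcal N(0,1)$. We have $f'(u)=-\langle r\rangle_u$. Jensen's inequality applied to $\langle e^{r^2/2}\rangle_u$ shows that $\langle|r|\rangle_u$ grows at most linearly. Write $\zeta=u+iv$ and $\bar\partial=\frac12(\partial_u+i\partial_v)$.

**Lemma 2.** *For $0<\eta\le1/2$, the function $f$ has a $C^1$ extension $\tilde f$ to $\mathbb C$ such that, for $|v|\le1$,*
$$|\tilde f(\zeta)-f(u)|\le C\log(1/\eta),\qquad|\bar\partial\tilde f(\zeta)|\le C\eta^{-2}\big\langle|r|\,\mathbf 1\{|vr|\ge\pi/2-\eta\}\big\rangle_u .$$

*Proof.* We have $p_\rho(\zeta)=p_\rho(u)e^{v^2/2}\gamma$, where $\gamma=\langle e^{-ivr}\rangle_u$ and $|\gamma|\le1$. Choose a $C^1$ function $S\ge\eta/8$ with $0\le S'\le1$ and $S(s)=s$ for $s\ge\eta/4$. With the principal logarithm, define
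$$\tilde f(\zeta)=f(u)+v^2/2+\operatorname{Log}\big(S(\operatorname{Re}\gamma)+i\operatorname{Im}\gamma\big).$$
The first bound is immediate. Where $\operatorname{Re}\gamma>\eta/4$, the function $\tilde f$ is a continuous logarithm of $p_\rho/p_\rho(0)$, so $\bar\partial\tilde f=0$. Since
$$\partial_v\gamma=-i\langle re^{-ivr}\rangle,\qquad\partial_u\gamma=-iv\gamma-\langle re^{-ivr}\rangle+\gamma\langle r\rangle,$$
we have $|\bar\partial\tilde f|\le C\eta^{-1}(1+\langle|r|\rangle)$ throughout $|v|\le1$.

Suppose $\operatorname{Re}\gamma\le\eta/4$. Put $b=(\pi/2-\eta)/|v|\ge1$ and $P=\langle\mathbf 1\{|r|\ge b\}\rangle$. For $|r|<b$ we have $\cos(vr)\ge2\eta/\pi$. Hence $\eta/4\ge2\eta/\pi-2P$, so $P\ge\eta/6$. It follows that
$$1+\langle|r|\rangle\le2b+\langle|r|\mathbf 1\{|r|\ge b\}\rangle\le(1+12/\eta)\langle|r|\mathbf 1\{|r|\ge b\}\rangle.\qquad\square$$

Fix a smooth cutoff $0\le\chi\le1$, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$.

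**Lemma 3.** *For all $\mu$ and all $\xi\in\mathbb R^q$,*
$$\big|\mathbb E[(J_\mu(Z)-I(\mu))e^{i\xi\cdot Z}]\big|\le C\exp(-|\xi|^{2/3}).$$

*Proof.* After a rotation, $\xi=\omega e_1$ with $\omega\ge0$. In one dimension, take $\eta=1/2$. Stokes' formula gives
$$\int f(u)\varphi(u)e^{i\omega u}du=2i\iint_{v>0}\bar\partial\big(\chi(v)\tilde f\big)\,\varphi(\zeta)e^{i\omega\zeta}\,du\,dv.$$
Also $\mathbb E|f|\le C\,\mathbb E\langle|r|\rangle$, because $f'=-\langle r\rangle$ and $\int_{|s|}^\infty\varphi\le C\varphi(s)$. By Lemma 2, the covariance of $f$ and $e^{i\omega u}$ under $\mathcal N(0,1)$ has modulus at most
$$C\,\mathbb E\langle|r|e^{-\omega/|r|}\rangle+Ce^{-\omega/2}(1+\mathbb E\langle|r|\rangle).$$

Apply this to $z_1\mapsto\log p(X+z)$, conditionally on $X,Z_2,\dots,Z_q$, and average. The residual becomes $Z_1'$, which is standard normal by (1). The inequality $r^2/4+\omega/|r|\ge\omega^{2/3}$ then gives the bound $Ce^{-\omega^{2/3}}$. The term $\log\varphi$ contributes only $\frac12\omega^2e^{-\omega^2/2}$. $\square$

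### 3.2 Experiments that generate a prescribed frequency

We next show that the exponent $2/3$ is sharp, in a form suited to lower bounds. Let $\mathcal C$ be the closure, under locally uniform convergence, of the centered profiles $J_\mu-I(\mu)$ of compactly supported laws. By Lemma 1, $\mathcal C$ is compact and its elements have mean zero. By the same lemma, if such profiles, shifted by constants, converge pointwise to a finite $G$, then they converge locally uniformly and so do their means. In that case $G-\mathbb EG\in\mathcal C$.

**Lemma 4.** *The set $\mathcal C$ is convex. For all $R,\delta>0$ there is a number $B$ with the following property. For every $G\in\mathcal C$ and $b\ge B$, some compactly supported $\mu$ satisfies $|I(\mu)-b|\le\delta$ and $|J_\mu-G-b|\le\delta$ on $|z|\le R$.*

*Proof.* Mix finitely many compactly supported laws $\mu_j$ with weights $\lambda_j$, and translate their supports ever farther apart. The profile converges to
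$$\sum_j\lambda_jJ_{\mu_j}-\sum_j\lambda_j\log\lambda_j .$$
This proves convexity. Mixing copies of one law adds, in the limit, any nonnegative constant to its profile. Now choose finitely many centered profiles that form a $\delta/2$-net of $\mathcal C$ on the ball, and let $B$ be the largest of their information gains. $\square$

Define
$$\|f\|=\inf\{s>0:\ f\in s(\mathcal C-\mathcal C)+\mathbb R\}.$$
The unit ball $\mathcal C-\mathcal C+\mathbb R$ is closed, convex and symmetric. The triangle inequality therefore extends to locally uniformly convergent series and integrals. For every rule,
$$|(Q-\mathbb E)f|\le2e(Q)\|f\|.\tag{2}$$

**Lemma 5.** *For every $\xi\in\mathbb R^q$, $\ \|\cos(\xi\cdot z)\|\le C\exp(10|\xi|^{2/3})$.*

*Proof.* A law on a line has a profile that depends only on the coordinate along that line. So we may take $q=1$ and $\xi=\omega>0$.

Let $P\ge0$ be smooth, even and $D$-periodic, with mean one. Put $F=\log(P*\varphi)$ and $\omega_j=2\pi j/D$, and denote Fourier coefficients by hats. Take the law with density $P/(2\ell D)$ on $[-\ell D,\ell D]$, $\ell\in\mathbb N$. For fixed $z$ and $x$ in this interval, $2\ell D\,p(x+z)$ stays between positive constants independent of $\ell$. Far from the endpoints it approaches $(P*\varphi)(x+z)$. Hence, as $\ell\to\infty$, the profile minus $\log(2\ell D)$ converges to
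$$G_P(z)=\log\varphi(z)-\sum_{j\in\mathbb Z}\hat P(j)\hat F(j)\cos\omega_jz .$$
Consequently, $\|G_P-G_{P'}\|\le1$ for any two such densities.

*A first bound.* Compare $P=1$ with $P=1+\cos\omega x$, and put $b=e^{-\omega^2/2}$. The smoothed density $1+b\cos\omega x$ is proportional to $|1+\varrho e^{i\omega x}|^2$, where $b=2\varrho/(1+\varrho^2)$ and $0<\varrho<1$. The two limits differ by $\varrho\cos\omega z$ plus a constant. Since $\varrho\ge b/2$,
$$\|\cos\omega z\|\le2e^{\omega^2/2}.\tag{3}$$
This proves the lemma for bounded $\omega$.

*Large frequencies.* Choose an integer $k$ with $D=2\pi k/\omega\in[\omega^{1/3},2\omega^{1/3}]$, so that $\omega_k=\omega$. Let
$$\Theta_s(x)=\sum_je^{-s\omega_j^2/2}e^{i\omega_jx}=\frac D{\sqrt{2\pi s}}\sum_je^{-(x-jD)^2/(2s)}.$$
For large $\omega$, both $\Theta_2$ and $\Theta_3=\Theta_2*\varphi$ are at least $a=e^{-D^2/16}$. Take $P_0=\Theta_2$ and $P_1=\Theta_2+a\cos\omega x$. Smoothing multiplies the perturbation by $b$, so $|F_1-F_0|\le2b$. Moreover,
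$$G_{P_0}-G_{P_1}=a\hat F_1(k)\cos\omega z+\sum_je^{-\omega_j^2}\big(\hat F_1(j)-\hat F_0(j)\big)\cos\omega_jz .$$
By (3), the sum has seminorm at most $4b\sum_je^{-\omega_j^2/2}\le CDb\le1$. Thus $a|\hat F_1(k)|\,\|\cos\omega z\|\le2$.

Jacobi's triple product shows that $\Theta_3(x)$ is proportional to $\prod_{j\ge1}|1+\nu^{2j-1}e^{i\omega_1x}|^2$, with $\nu=e^{-3\omega_1^2/2}$. Hence
$$|\hat F_0(k)|=\frac1k\sum_{j\ge1}\nu^{(2j-1)k}\ge\frac1ke^{-3\pi\omega/D}.$$
For large $\omega$ this exceeds $4b$, so $|\hat F_1(k)|\ge|\hat F_0(k)|/2$. We obtain
$$\|\cos\omega z\|\le4k\exp(D^2/16+3\pi\omega/D).$$
The lemma follows from $k\le\omega^{4/3}$ and $1/4+3\pi<10$. $\square$

## 4 Gauss–Hermite stochastic collocation

Let $Q_n$ be the $n$-point Gauss rule for $\mathcal N(0,1)$. Its nodes are the zeros of the monic Hermite polynomial $H_n$. Set
$$\kappa=\sqrt{n+1/2},\qquad T=4n^{1/6},\qquad\tau_n=\tfrac32(\pi^2n)^{1/3},\qquad\delta_n=\sqrt n\,e^{-\tau_n}.$$
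Note that $\tau_n<T^2/4$.

### 4.1 The remainder kernel

Define $K_n(\zeta)=(\mathbb E-Q_n)[(\zeta-\cdot)^{-1}]$ and $h(\zeta)=H_n(\zeta)e^{-\zeta^2/4}/\sqrt{n!}$. The kernel is classical [10, 11], but we need estimates on a region that grows with $n$.

**Lemma 6.** *For all $n\ge1$ and $v>0$,*
$$K_n(\zeta)=-ie^{-\zeta^2/2}\int_v^\infty h(u+is)^{-2}ds.\tag{4}$$
*For large $n$ and $|u|\le T$, the quantity $A(u)^2=h(u)^2+h'(u)^2/\kappa^2$ lies between $c/\kappa$ and $C/\kappa$, and*
$$h(u+iv)=(1+O(n^{-1/6}))\big(h(u)\cosh\kappa v+i\kappa^{-1}h'(u)\sinh\kappa v\big),\qquad0<v\le2,\tag{5}$$
$$|K_n(u\pm iv)|\le\frac{C\varphi(u)}{e^{2\kappa v}-1},\qquad0<v\le1.\tag{6}$$

*Proof.* Gaussian integration by parts shows that $S(\zeta)=\mathbb E(\zeta-\cdot)^{-1}$ satisfies $S'+\zeta S=1$. Hence $H_n^2(K_n'+\zeta K_n)$ is a polynomial. The rule is exact up to degree $2n-1$, and $(\mathbb E-Q_n)z^{2n}=n!$. So $K_n\sim n!\,\zeta^{-2n-1}$ and $K_n'=O(|\zeta|^{-2n-2})$ as $v\to\infty$. The polynomial therefore equals $n!$. Thus $(e^{\zeta^2/2}K_n)'=h^{-2}$, which gives (4).

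The function $h$ solves $h''+(\kappa^2-\zeta^2/4)h=0$, so $|(A^2)'|\le u^2A^2/(4\kappa)$. Stirling's formula for $H_n(0)$ and $H_n'(0)$ gives $A(0)^2\asymp1/\kappa$. As $T^3/\kappa\le C$, the same holds for $|u|\le T$.

Let $y(v)=h(u+iv)$, and let $y_0$ be the last bracket in (5). Then
$$y(v)=y_0(v)-\int_0^v\sinh(\kappa(v-s))\frac{(u+is)^2}{4\kappa}y(s)\,ds,$$
and the fraction is $O(n^{-1/6})$. Grönwall's inequality gives $|y|\le2Ae^{\kappa v}$ on $[0,2]$. Since $\sinh(\kappa(v-s))e^{\kappa s}\le\sinh\kappa v$, we get $|y-y_0|\le Cn^{-1/6}A\sinh\kappa v$. Together with $|y_0|\ge A\sinh\kappa v$, this proves (5).

The zeros of $H_n$ are real, so $|H_n(u+is)|$ increases with $s>0$. The part $s\ge2$ of the integral in (4) is therefore $O(\kappa e^{-4\kappa})$. The rest is at most $C\int_v^\infty\kappa\sinh^{-2}(\kappa s)\,ds=2C/(e^{2\kappa v}-1)$ in modulus. This and conjugation give (6). $\square$

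### 4.2 Error analysis of the full tensor rule

**Lemma 7.** *For large $n$ there is a function $w\ge0$ on $\mathbb R$ such that, for every nonzero finite positive measure $\rho$,*
$$|(\mathbb E-Q_n)\log p_\rho|\le C\delta_n+\mathbb E\langle w(r)\rangle.$$
*The function $\bar w=w\mathbf 1_{[-3T,3T]}$ satisfies $\bar w\le1/2$ and $\mathbb E\bar w\le C\delta_n$. For $|r|>3T$, we have $w(r)\le r^2/4$.*

*Proof.* Use Lemma 2 with $\eta=n^{-1/3}$. Let $0\le\chi_1\le1$ be smooth, supported in $[-T,T]$ and equal to one for $|u|\le T-1/T$, with $|\chi_1'|\le CT$. The Cauchy–Pompeiu formula gives
$$(\mathbb E-Q_n)(\chi_1f)=-\frac1\pi\iint\bar\partial\big(\chi_1(u)\chi(v)\tilde f\big)K_n\,du\,dv.$$

*Derivative on $\tilde f$.* We have $\int_s^\infty(e^{2\kappa v}-1)^{-1}dv\le(2\kappa)^{-1}(e^{2\kappa s}-1)^{-1}$. By Lemma 2 and (6), this term is at most $\mathbb E\langle w_0(r)\rangle$ in modulus, where
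$$w_0(r)=\frac{Cn^{1/6}|r|}{\exp((\pi-2\eta)\kappa/|r|)-1}.$$

*Derivative on the cutoffs.* We claim that $\iint|\nabla(\chi_1\chi)|\,|K_n|\le C\varphi(T)$. By (6), the part containing $\chi'$ is $O(e^{-\kappa})$. The part containing $\chi_1'$ with $|v|\ge e^{-2T^2}$ is $O(\varphi(T)T^2/\kappa)$. On the remaining set, the inequality $|\zeta-z|\ge|u-z|^{1/2}|v|^{1/2}$ for real $z$ gives $O(Te^{-T^2})$. This proves the claim. On the support of the cutoffs, $|\tilde f|\le C\log n+\int_{-T}^T\langle|r|\rangle_s\,ds$.

*Tails.* The Gauss remainder of $e^{sz}$ is nonnegative, so $Q_ne^{sz}\le e^{s^2/2}$. Both $Q_n$ and $\mathbb E$ therefore give mass at most $2e^{-s^2/2}$ to $\{|z|\ge s\}$. Use this and $f'=-\langle r\rangle$ to bound $(\mathbb E+Q_n)[(1-\chi_1)|f|]$. The tail and cutoff terms together are then at most
$$C\varphi(T)\log n+C\int\langle|r|\rangle_s\,\varphi(\max(|s|,T))\,ds\le CT^2\varphi(T)+C\,\mathbb E\langle|r|\mathbf 1\{|r|>3T\}\rangle.$$

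The inequality follows with $w=w_0+C|r|\mathbf 1\{|r|>3T\}$. Since $w_0\le Cn^{-1/3}r^2$, we have $w\le r^2/4$ for $|r|>3T$ and large $n$. For $|r|\le3T$,
$$w(r)\le Cn^{1/3}e^{-(\pi-2\eta)\kappa/|r|}\le1/2 .$$
Finally,
$$\frac{r^2}2+\frac{(\pi-2\eta)\kappa}{|r|}\ge\frac32\big((\pi-2\eta)\kappa\big)^{2/3}\ge\tau_n-C .$$
Integrating over $|r|\le3T$ gives $\mathbb E\bar w\le C\delta_n$. $\square$

**Theorem 1.** *There is an absolute constant $n_0$ such that, for all $n\ge n_0$ and all $q\ge1$,*
$$c\,q\,n^{-1/2}e^{-\frac32(\pi^2n)^{1/3}}\le e(Q_n^{\otimes q})\le C\,q\,n^{1/2}e^{-\frac32(\pi^2n)^{1/3}}.$$
*The lower bound holds already for a law $\mu$ that is uniform on the vertices of a cube.*

*Proof.* The rule integrates $\log\varphi$ exactly, so its error is $|\mathcal E|$, where
$$\mathcal E=\int Q_n^{\otimes q}[\log p(x+\cdot)]\,\mu(dx)-\mathbb E\log p(Y).$$
Identity (1) fails as soon as one noise coordinate is discretized. We therefore move the error of each coordinate into the likelihood, and use (1) only once all coordinates are Gaussian.

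*Step 1: upper bound on $\mathcal E$.* Lemma 7 and Jensen's inequality give
$$Q_n\log(\rho*\varphi)\le\mathbb E\log\big(\rho*(\varphi e^w)\big)+C\delta_n .$$
Fix $x$ and apply this to one coordinate at a time, with the others frozen. In coordinate $j$, the measure $\rho$ is the image under $x'\mapsto x_j'-x_j$ of $\mu$ weighted by the kernels of the other coordinates. It is finite because $\varphi e^w$ is bounded. After $q$ steps, integrate in $x$ to obtain
$$\mathcal E\le Cq\delta_n+\mathbb E\log\mathbb E\Big[\prod_je^{w(Z_j')}\,\Big|\,Y\Big]\le Cq\delta_n+q\log\mathbb Ee^w\le Cq\delta_n .$$
The second inequality uses Jensen's inequality and (1), and the third uses the bounds on $w$.

*Step 2: lower bound on $\mathcal E$.* Suppose $\rho$ is supported in $[-2T,2T]$. Then $|r|>3T$ forces $|u|>T$ and $|r|\le3|u|$, so $\mathbb E\langle w-\bar w\rangle\le C\delta_n$. As $\log\langle1-\bar w\rangle\le-\langle\bar w\rangle$, Lemma 7 gives
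$$Q_n\log(\rho*\varphi)\ge\mathbb E\log\big(\rho*(\varphi(1-\bar w))\big)-C\delta_n .$$
For fixed $x$, decrease $p(x+\cdot)$ by restricting $\mu$ to $x+[-2T,2T]^q$. This set has positive mass for $\mu$-almost every $x$. With $W(z)=\prod_j(1-\bar w(z_j))$, the coordinatewise argument gives
$$\mathcal E\ge-Cq\delta_n+\mathbb E\log\mathbb E\big[\mathbf 1\{|Z-Z'|_\infty\le2T\}W(Z')\,\big|\,X,Y\big].$$

Round $Z/(2T)$ and $Z'/(2T)$ to the nearest integer vectors $U$ and $U'$. The indicator is at least $\mathbf 1\{U'=U\}$. The inner expectation is therefore at least $\mathbb P(U=k\mid Y)\,\mathbb E[W(Z)\mid Y,U=k]$, evaluated at $k=U$. Let $\mathsf H$ denote Shannon entropy. By Jensen's inequality,
$$\mathcal E\ge-Cq\delta_n-\mathsf H(U\mid Y)+\mathbb E\log W\ge-Cq\delta_n-q\,\mathsf H(U_1)-2q\,\mathbb E\bar w .$$
Also
$$\mathsf H(U_1)\le\mathbb P(U_1\ne0)+\sum_{k\ne0}\mathbb P(U_1=k)^{1/2}\le Ce^{-T^2/4}\le C\delta_n .$$
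Together with Step 1, this proves the upper bound.

*Step 3: a hard experiment.* Profiles of product laws are sums of univariate profiles, so it suffices to take $q=1$. By Sturm comparison, $h$ has a zero in every closed subinterval of $[0,T]$ of length $2\pi/\kappa$. Between consecutive zeros, $h'/h$ takes every real value. We can thus choose
$$u=(\pi\kappa)^{1/3}+O(1/\kappa)\quad\text{with}\quad h'(u)=\kappa h(u).$$
For $\mu$ uniform on $\{-u,u\}$,
$$J_\mu(z)=u^2-\tfrac12\log\cosh(u(z-u))-\tfrac12\log\cosh(u(z+u)).$$

Put $v_k=(2k+1)\pi/(2u)$. Then $\cosh(u(z-u))=\prod_{k\ge0}(1+(z-u)^2/v_k^2)$. The function $v\mapsto(\mathbb E-Q_n)\log(1+(z-u)^2/v^2)$ vanishes at infinity and has derivative $-2\operatorname{Im}K_n(u+iv)$. By symmetry of the rule,
$$(Q_n-\mathbb E)J_\mu=2\int_{v_0}^\infty\#\{k:v_k\le v\}\operatorname{Im}K_n(u+iv)\,dv.\tag{7}$$
The counting factor lies between $1$ and $v/v_0$. Absolute convergence is checked below.

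Since $\kappa v_0\to\infty$, (5) gives $h(u+is)^2=(1+o(1))\,i\,h(u)^2e^{2\kappa s}/2$ on $[v_0,2]$. By (4), uniformly on $[v_0,1]$,
$$K_n(u+iv)=-(1+o(1))\frac{e^{(v^2-u^2)/2-iuv-2\kappa v}}{\kappa h(u)^2},\qquad\kappa h(u)^2\asymp1 .$$
On $[v_0,v_0+n^{-1/3}]$ we have $uv=\pi/2+o(1)$. This interval therefore contributes at least $c\kappa^{-1}\varphi(u)e^{-2\kappa v_0}$ to (7). The rest of $[v_0,1]$ contributes only $O(n^{1/6}e^{-2n^{1/6}})$ times as much.

For $s\ge1$, a zero of $H_n$ within distance one of $u$ gives $|H_n(u+is)|\ge s|H_n(u+i)|/\sqrt2$. By (4), $|K_n(u+iv)|\le C\varphi(u)\kappa e^{-2\kappa}v^{-3}$ for $v\ge1$. This proves absolute convergence and shows that this range is negligible. Finally,
$$u^2/2+2\kappa v_0=u^2/2+\pi\kappa/u=\tau_n+o(1).\qquad\square$$

### 4.3 Sparse grids

Let $1=m(1)<m(2)<\cdots$ be odd integers. This includes the growth rule $m(\beta)=2^{\beta-1}+1$, $\beta\ge2$, that appears in [1]. For a nonempty, finite, downward closed set $\Lambda\subset\mathbb N^q$, put
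$$Q_\Lambda=\sum_{\beta\in\Lambda}\bigotimes_{j=1}^q\big(Q_{m(\beta_j)}-Q_{m(\beta_j-1)}\big),\qquad Q_{m(0)}=0 .$$

**Theorem 2.** *Let $t=\log(1/\mathrm{TOL})\ge C_0q\log(2q)$, with $C_0$ large. If the sizes $m(\beta)$ are odd and $e(Q_\Lambda)\le\mathrm{TOL}$, then $\Lambda$ contains an index $(b,\dots,b)$ with $m(b)\ge ct^3/q^2$. In particular, the sparse grid has at least $(ct^3/q^2)^q$ nodes.*

*Proof.* Let $b$ be maximal with $(b,\dots,b)\in\Lambda$. We use a test function for which the omitted terms cannot cancel. For $0<v\le1$, put $\psi(z)=z^2/(z^2+v^2)$. Let $a_n(s)=|H_n(is)|=\mathbb E(s+Z_1)^n$ for $s>0$. For odd $n$, (4) gives
$$d_n:=(\mathbb E-Q_n)\psi=-ivK_n(iv)=ve^{v^2/2}\int_v^\infty\frac{n!\,e^{-s^2/2}}{a_n(s)^2}\,ds .$$

For odd $j\le n$, the coefficient of $s^j$ in $a_n$ is $n!/(j!\,(n-j)!!)$, and the other coefficients vanish. Comparing coefficients yields
$$a_{n+2}\ge(n+2)a_n,\qquad a_n(s)\le\sqrt{n!}\,e^{\sqrt n s}.$$
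The first bound gives $d_{n+2}\le\frac{n+1}{n+2}d_n$, so $d_n$ decreases to zero along odd $n$. This is an instance of the classical monotonicity of Stieltjes convergents. The second bound, integrated over $[v,2v]$, gives $d_n\ge cv^2e^{-4\sqrt nv}$.

Since $Q_1\psi=0$, all increments $\Delta_\beta=(Q_{m(\beta)}-Q_{m(\beta-1)})\psi$ are nonnegative, and they sum to $\mathbb E\psi$. Put $\Psi(z)=\prod_j\psi(z_j)$ and $n=m(b)$. No index with all entries above $b$ belongs to $\Lambda$. Therefore
$$(\mathbb E-Q_\Lambda)\Psi=\sum_{\beta\notin\Lambda}\prod_j\Delta_{\beta_j}\ge d_n^{\,q}.$$

On the other hand, $\Psi(z)=\int\cos(\xi\cdot z)\,\sigma^{\otimes q}(d\xi)$, where $\sigma$ is the unit mass at zero minus $\frac v2e^{-v|\xi|}d\xi$. As $10|\xi|^{2/3}\le v|\xi|_1/2+C/v^2$, Lemma 5 gives $\|\Psi\|\le C3^qe^{C/v^2}$.

Put $s=(q^2n)^{1/3}$ and $v=s^{-1/2}$. Then (2) yields
$$t\le Cs+q\log(Cs)\le Cs+Cq\log(2q).$$
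For large $C_0$ this forces $s\ge ct$. Finally, a maximal element of $\Lambda$ above $(b,\dots,b)$ enters the combination formula with coefficient one. Its tensor grid has at least $n^q$ points. $\square$

## 5 Optimal collocation in the noise

### 5.1 A lattice estimator and the choice of its parameters

**Theorem 3.** *If $t=\log(1/\mathrm{TOL})\ge C_0q$, with $C_0$ large, there is a rule $Q$ with positive weights, at most $(Ct^2/q)^q$ nodes, and $e(Q)<\mathrm{TOL}$.*

*Proof.* Put $\Omega=(3t)^{3/2}$ and $R=4\sqrt t$. Let $B_R$ denote the ball of radius $R$, and $|B_R|$ its volume. The Minkowski–Hlawka theorem [22] provides a lattice sphere packing of density at least $2^{-q}$. So there is a lattice $\mathcal L^*$ with minimum distance $\Omega$ and covolume at most $|B_\Omega|$. The lattice
$$\mathcal L=\{z:\ \xi\cdot z\in2\pi\mathbb Z\text{ for all }\xi\in\mathcal L^*\}$$
has covolume $V\ge(2\pi)^q/|B_\Omega|$.

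The function $(J_\mu-I(\mu))\varphi$ is continuous. By Lemmas 1 and 3, both it and its Fourier transform decay faster than any power, so Poisson summation holds pointwise. At most $(2k+3)^q$ points of $\mathcal L^*$ have norm below $(k+1)\Omega$. For every shift $s$, it follows that
$$\Big|V\sum_{z\in s+\mathcal L}(J_\mu(z)-I(\mu))\varphi(z)\Big|\le C\sum_{k\ge1}(2k+3)^qe^{-3tk^{2/3}}\le Ce^{-2t}.$$
In the same way, $|V\sum_{s+\mathcal L}\varphi-1|\le Ce^{-2t}$.

Average over $s$ in a fundamental cell and use Markov's inequality. This gives a shift for which $\mathcal Z=(s+\mathcal L)\cap B_R$ has at most $3|B_R|/V$ points and
$$V\sum_{z\in(s+\mathcal L)\setminus\mathcal Z}(q+|z|^2)\varphi(z)\le3e^{-R^2/4}\,\mathbb E\big[(q+|Z|^2)e^{|Z|^2/4}\big]=9q2^{q/2}e^{-4t}\le Ce^{-2t}.$$
The shift does not depend on $\mu$. Define
$$Qf=\frac{\sum_{z\in\mathcal Z}\varphi(z)f(z)}{\sum_{z\in\mathcal Z}\varphi(z)}.$$
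By Lemma 1 and the bounds above, $e(Q)\le Ce^{-2t}<\mathrm{TOL}$. Since $|B_R|\le(2\pi e/q)^{q/2}R^q$, the number of nodes is at most $3(eR\Omega/q)^q\le(Ct^2/q)^q$. $\square$

### 5.2 Lower bound for adaptive and randomized methods

An *$N$-point method* first fixes a radius $R<\infty$ and a precision $\delta>0$. Both may depend on $q$ and TOL in any way. It then chooses $z_1,\dots,z_N\in B_R$ one at a time, using random numbers and the values $\tilde J(z_j)$ already received, and returns an estimate $\mathcal I$. All choices are measurable. The method *meets the tolerance* if
$$\mathbb P(|\mathcal I-I(\mu)|\le\mathrm{TOL})\ge3/4$$
for every $\mu$ and every continuous $\tilde J$ within $\delta$ of $J_\mu$ on $B_R$. Every rule with $e(Q)<\mathrm{TOL}$ qualifies, whatever its nodes and weights.

**Theorem 4.** *If $t=\log(1/\mathrm{TOL})\ge C_0q\log(2q)$, with $C_0$ large, then every $N$-point method that meets the tolerance has $N\ge(ct^2/q)^q$. The constant does not depend on $R$ or $\delta$.*

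*Proof.* We may assume $N\ge1$. Let $m\ge2$ be the least integer with $m^q>2N$. Put $\ell=\sqrt{t/q}$ and $\xi_k=2\pi k/\ell$ for $k\in\{1-m,\dots,m-1\}^q$. There are $M\le(2m)^q$ such indices, and $|\xi_k|\le2\pi mq/\sqrt t$.

*A family of experiments.* By Lemma 5, we can write
$$a\cos(\xi_k\cdot z)=G_k^+-G_k^-+\text{constant},\qquad G_k^\pm\in\mathcal C,\qquad a=c\exp\big(-C(m^2q^2/t)^{1/3}\big)\le1 .$$
For $s\in\mathbb R^M$, put
$$f_s(z)=\frac a{2M}\sum_ks_k\cos(\xi_k\cdot z),\qquad\bar G=\frac1{2M}\sum_k(G_k^++G_k^-).$$
If $|s|\le1$, convexity gives $\bar G+f_s-\mathbb Ef_s\in\mathcal C$. Apply Lemma 4 with precision $\min(\delta,\mathrm{TOL})$ and $b=B+1+\mathbb Ef_s$. It shows that $\tilde J=B+1+\bar G+f_s$ is an admissible input for an experiment whose EIG is within TOL of $b$. The method thus estimates $\mathbb Ef_s$ to within $2\,\mathrm{TOL}$, with probability at least $3/4$, from $N$ values of $f_s$.

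*A Gaussian prior.* Draw $s$ with independent $\mathcal N(0,1/(8M))$ entries. Then $\mathbb P(|s|\le1)\ge7/8$, so the overall success probability exceeds $1/2$.

Condition on the method's random numbers and on the values received. Each value is a linear functional of $s$ chosen from the earlier values. By induction, $s$ is conditionally Gaussian. Its covariance is $1/(8M)$ times the orthogonal projection onto
$$\mathcal V=\{s:\ f_s(z_1)=\dots=f_s(z_N)=0\}.$$
The conditional standard deviation of $\mathbb Ef_s$ is therefore
$$\varsigma=(8M)^{-1/2}\sup\{\mathbb Ef_s:\ s\in\mathcal V,\ |s|\le1\}.$$

*A fooling function.* As $m^q>2N$, there is a real unit vector $(\alpha_k)$ such that
$$P(z)=\sum_{k\in\{0,\dots,m-1\}^q}\alpha_ke^{i\xi_k\cdot z}$$
vanishes at all $N$ nodes. Then $|P|^2=\sum_ks_k\cos(\xi_k\cdot z)$ for some $s\in\mathcal V$ with all $|s_k|\le1$. Parseval's identity on $[-\ell/2,\ell/2]^q$ gives
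$$\mathbb E|P|^2\ge(\ell\varphi(\ell/2))^q\ge e^{-t/8}.$$
Hence $\varsigma\ge caM^{-2}e^{-t/8}$ for every choice of nodes.

*Conclusion.* The conditional success probability is at most $2\,\mathrm{TOL}/\varsigma$. So $caM^{-2}e^{-t/8}\le4\,\mathrm{TOL}$, which means
$$\tfrac78t\le C+C(m^2q^2/t)^{1/3}+2q\log(2m).$$
Suppose $m\le ct^2/q$ with $c$ small. The second term is then at most $t/4$, and the third is at most $4q\log t$. For large $C_0$, the first and third terms are also at most $t/4$ each, a contradiction. Thus $m>ct^2/q$, and $2N\ge(m-1)^q\ge(m/2)^q$. $\square$

### 5.3 Computational work discussion

In MLDLSC, each outer node requires a maximum a posteriori search and an inner quadrature, so the number of noise nodes directly affects the work. For fixed $q$ and $\mathrm{TOL}\to0$, the worst-case counts are as follows.

| Noise quadrature | Number of nodes |
|---|---|
| Full tensor Gauss–Hermite | $\big((1+o(1))\frac8{27\pi^2}t^3\big)^q$ |
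| Gauss–Hermite sparse grid, odd sizes | at least of order $t^{3q}$ |
| Lattice rule of Theorem 3 | of order $t^{2q}$ |
| Any $N$-point method | at least of order $t^{2q}$ |

Sparsification with odd rule sizes thus gains at most a constant factor, while changing the nodes gains a factor of order $t^q$. For fixed $q$, the proof of Theorem 3 also works with a cubic lattice, at the price of a constant depending on $q$.

The upper bounds hold with the same constants on every mesh level, because each discretized model that satisfies Assumption 1 is itself a forward model. The hard experiment in Theorem 1 is mild. Its EIG is at most $q\log2$, and the two values of each output are about $2(\pi^2n)^{1/6}$ noise standard deviations apart.

These results count noise nodes. They do not bound the number of PDE solves for methods that reuse model evaluations across nodes, and they allow faster convergence for an individual experiment.

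## 6 Conclusion

With additive Gaussian noise and square-integrable outputs, the EIG integrand has a regularity in the noise that is uniform over all experiments, with sharp Fourier exponent $2/3$. For fixed $q$, full tensor Gauss–Hermite collocation consequently needs of order $\log^{3q}(1/\mathrm{TOL})$ noise nodes in the worst case, and sparse grids with odd rule sizes cannot lower this order. Lattice rules lower it to $\log^{2q}(1/\mathrm{TOL})$, which no method of the class in Section 5.2 can improve. The best constant in this count, the range $t<C_0q\log(2q)$, and the joint error of the noise and parameter quadratures are left open.
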